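\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\rec}{\mathrm{recall}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\flag}{\mathrm{flag}}
\newcommand{\cgeom}{c_{\mathrm{geom}}}
\newcommand{\pPr}{\widetilde{\Pr}}

\title{A Frozen Index Can Make Query Encoders Unlearnable\\ Even When Retrieval Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A query encoder for a frozen index has two jobs: deciding which documents are relevant, and finding a vector that retrieves them. \citet{wikum} showed that learning an encoder can be hard on an index of perfect geometric capacity. Their lower bound concerns the first job, and so applies to every kind of retriever. We ask whether the second job is a barrier of its own. Statistically, its cost is limited, and we determine it exactly. On an index of capacity $c$, a retrieval rule with recall $r>1-c$ yields an encoder with recall $(r+c-1)^2/c$ without further data, and this is tight.

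Computationally, the second job can cost everything. Assuming subexponentially secure one-way functions, we construct an index of $n$ documents, with dimension $n^{o(1)}$ and margin $n^{-o(1)}$, that has the following property for \emph{every} task whose gold sets have a sufficiently large polylogarithmic size. A small circuit turns gold sets into query vectors with recall $1-o(1)$. Yet no efficient learner does noticeably better than reusing the closest training answer, even if it trains on that circuit's vectors, is told the gold set of the test query, and may over-retrieve. Under LWE as well, we obtain a task on which a one-hidden-layer ReLU encoder has perfect recall, keyword matching has recall $1-o(1)$, and every efficiently learned encoder has recall $o(1)$.
\end{abstract}

\section{Introduction}

In single-vector retrieval, a corpus is embedded once, and each later query is answered by the documents that have the largest inner product with a query vector. Once the index is frozen, a query encoder must solve two problems:
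\begin{itemize}
\item \textbf{relevance}: determine which documents the query is asking for; and
\item \textbf{encoding}: produce a vector for which the index returns those documents.
\end{itemize}
Lexical retrievers and cross-encoders face only the first.

\citet{wikum} introduced the \emph{geometric capacity} of a frozen index, the best recall that any query vectors attain on it, and found that learned encoders fall far short of it. They also built a task of capacity $1$ on which beating random recall takes exponentially many statistical queries (SQs). That task is hard because relevance is hard, and no retrieval rule of any kind can be learned for it from few SQs. Their sharpest empirical gap looks different. On the LIMIT benchmark the capacity is $1.000$ and BM25 has recall $0.917$, while the best fine-tuned single-vector encoder has recall $0.068$. This raises a question: \emph{if the index has high capacity and some other method already retrieves well, must a good query encoder be learnable?} We answer it both statistically and computationally.

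Our first contribution is a floor on recall to go with the ceiling given by capacity. On an index of capacity $1$, any retrieval rule with recall $r$ can be converted into an encoder with recall $r^2$, using no additional data. At capacity $c$ the guarantee is $(r+c-1)^2/c$, and it cannot be improved. When $r$ and $c$ are close to $1$, no sample or SQ lower bound can therefore detect a cost of encoding. These results appear in Section~\ref{sec:stat}.

Our second and main contribution shows that the choice of index alone can make encoding intractable, whatever the task. Let gold sets have size $k$, and let the learner retrieve $K\ge k$ documents, where $\log^C n\le k\le K\le 2^{(\log n)^{1/6}}$ for a constant $C$. Assuming subexponentially secure one-way functions, we construct a random \emph{locked index} that does not depend on the task. A secret circuit of size $n^{o(1)}$ maps any given gold set to a vector with recall $1-o(1)$. Now give an efficient learner the index, the secret circuit's vectors for polynomially many training queries, and the gold set of a test query. With high probability its top $K$ contains at most $\log^2 n$ more gold documents than the best single training answer does. Reusing training vectors essentially attains this bound, so memorization is asymptotically optimal. A variant has capacity exactly $1$, attained by a one-hidden-layer ReLU network. These results appear in Section~\ref{sec:comp}.

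\citet{wikum} note two limitations of their lower bound: it covers only SQ learners (Gaussian elimination solves their task), and the task is artificial. Our bound covers all efficient learners and arbitrary gold sets of the stated size. In exchange, it needs a cryptographic assumption and an artificial index.

\subsection{Related work}
\noindent\textbf{Capacity of vector retrieval.}
The dimension and margin needed to realize a family of answer sets are studied by \citet{weller} and \citet{bangachev}. Separations between single-vector and multi-vector representations are proved by \citet{jayaram} and \citet{agarwal}. These works ask whether good vectors exist. In our setting, as in \citet{wikum}, they do exist. The argument behind our floor, which answers with an independent copy of the unknown gold set, is in the spirit of the nearest-neighbor bound of \citet{cover}.

\medskip\noindent\textbf{Hardness caused by the output format.}
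Prescribing the form of a hypothesis can make learning hard \citep{pitt}. In particular, it is hard to find a halfspace with approximately the fewest errors \citep{arora,guruswami}, which is closely related to finding a good query vector for one worst-case gold set. Such results say nothing once the learner has seen solved examples on the same index. Signatures were used against learners by \citet{angluin}. The closest precedent for our approach is \citet{ullman}, who combine signatures with PCPs to show that private synthetic data can be hard to generate even when the statistics it must preserve are easy to release. Our obstacle is space. The evidence that a $k$-element set has been signed must fit into $o(k)$ slots of the retrieved list, which leaves no room to spell out a PCP. The use of lattice decryption as a shallow learning target follows \citet{klivans}.

\medskip\noindent\textbf{Local distributions.}
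Our index is built from the relaxation of \citet{sherali}. With no error allowed, a statement like Lemma~\ref{lem:search} follows from the size--width relation for tree-like resolution \citep{bensasson}. However, simulating narrow resolution proofs in this relaxation can require exponential coefficients \citep{goos}, which here would mean an exponentially small margin. We avoid this with the low-degree-extension technique that \citet{kalai} developed for no-signaling proofs. We also use a random tree code \citep{schulman} and the cover-free families of \citet{kautz}.

\section{Preliminaries}

\noindent\textbf{Retrieval and capacity.}
The corpus is $[n]$. A task is a distribution over queries $q$, each with a gold set $G(q)\subseteq[n]$ of size $k$. We write $\rec(S,G)=|S\cap G|/k$. A \emph{retrieval rule} maps queries to $k$-sets. An \emph{index} is a list $\X=(x_1,\dots,x_n)$ of vectors in $\R^d$. For a nonzero $w\in\R^d$, let $\Top_K(w)$ be the $K$ documents with the largest scores $\langle w,x_i\rangle$, with ties broken in a fixed order. A \emph{query encoder} $E$ maps queries to nonzero vectors. Its recall at cutoff $K$ is $\E_q\,\rec(\Top_K(E(q)),G(q))$, and the default cutoff is $k$. The geometric capacity is
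\[
\cgeom=\E_q\,\cp(G(q)),\qquad \cp(G)=\max_{w\ne0}\rec(\Top_k(w),G).
\]
For an index in the unit ball, $w$ \emph{separates a set with margin $\gamma$} if each member outscores each non-member by at least $\gamma\|w\|$. Logarithms are to base $2$.

\medskip\noindent\textbf{Efficient learners and signatures.}
\emph{Efficient} means computable by circuits of size $\mathrm{poly}(n)$. An efficient learner outputs an efficient encoder, which may read the whole index. A one-way function is \emph{subexponentially secure} if, for some $\alpha>0$ and all large $\kappa$, circuits of size $2^{\kappa^\alpha}$ invert it on random $\kappa$-bit inputs with probability at most $2^{-\kappa^\alpha}$. We use the standard hash-and-sign construction with a polylogarithmic security parameter \citep{naor,rompel}; see \citet[Section~6.4]{goldreich}.

\begin{fact}\label{fact:sig}
If subexponentially secure one-way functions exist, there is a constant $C\ge3$ such that messages of any length $M\le n$ have a signature scheme with the following properties. Signatures have a fixed length of at most $\log^C n$ bits. Key generation, signing and verification take time $\mathrm{poly}(M,\log n)$, the last two are deterministic, and honest signatures always verify. An efficient adversary given the verification key and signatures on messages of its choice signs a new message with probability $n^{-\omega(1)}$.
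\end{fact}

\noindent\textbf{Pseudo-distributions.}
Let $\mathcal F_D$ be the span of the real functions on $\{0,1\}^V$ that depend on at most $D$ variables. The parities $\chi_I(\omega)=(-1)^{\sum_{j\in I}\omega_j}$ with $|I|\le D$ form a basis of it. Write $\widehat f$ for the coefficient vector of $f\in\mathcal F_D$, and let $\chi(\omega)=(\chi_I(\omega))_{|I|\le D}$. Then
\begin{equation}\label{eq:fourier}
\langle\chi(\omega),\widehat f\,\rangle=f(\omega),\qquad \|\widehat f\,\|\le\max|f|.
\end{equation}
A \emph{conjunction} is the indicator of an assignment to at most $D$ variables. A \emph{pseudo-distribution} is a linear functional on $\mathcal F_D$ that maps the constant $1$ to $1$ and is nonnegative on conjunctions. It gives every set of at most $D$ variables a true joint distribution, and these distributions agree on overlaps. We denote their probabilities by $\pPr$.

\section{The Statistical Cost of Encoding}\label{sec:stat}

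We first ignore running time, as sample complexity and SQ complexity both do.

\begin{theorem}\label{thm:floor}
Let $r,c\in(0,1]$ satisfy $r+c>1$.
\begin{enumerate}
\item[(i)] For every index $\X$ and every $k$ there is a randomized map $\Psi$ from $k$-sets to query vectors, depending only on $\X,k,r,c$, with the following property. If a task has $\cgeom\ge c$ and a possibly random rule $R$ has expected recall at least $r$, then the encoder $\Psi\circ R$ has expected recall at least $(r+c-1)^2/c$.
\item[(ii)] Let $r,c$ be rational and $\varepsilon>0$. There are an index, a fixed rule, and a random task with queries uniform on $\{0,1\}^P$, such that always $\cgeom\ge c$ and the rule has recall $r$. Any learner that sees the gold sets of $N$ queries produces an encoder with expected recall at most $(r+c-1)^2/c+\varepsilon+N2^{-P}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
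Put $t=(r+c-1)/c\in(0,1]$ and fix a $k$-set $S$. We find a random vector $\Psi(S)$ such that every $k$-set $G$ satisfies
\begin{equation}\label{eq:tangent}
\E\,|\Top_k(\Psi(S))\cap G|\ \ge\ 2t\,(|S\cap G|-k)+(2t-t^2)\,k\,\cp(G).
\end{equation}
Averaging \eqref{eq:tangent} over $S=R(q)$ and $G=G(q)$ then gives recall at least $2t(r-1)+(2t-t^2)c=t^2c$, as claimed.

There are finitely many top-$k$ sets. By the minimax theorem, it suffices to satisfy \eqref{eq:tangent} on average over an arbitrary known distribution of $G$. Let $w_G$ attain $\cp(G)$, and set
\[
g_i=\Pr[i\in G],\qquad u_i=\Pr[i\in G\cap\Top_k(w_G)],\qquad v_i=1-g_i+u_i .
\]
Answer with $w_{G'}$, where $G'$ is an independent copy of $G$. The left side of \eqref{eq:tangent} then averages to at least $\sum_{i\in S}u_ig_i$. Since $k\,\E\,\cp(G)=k-\sum_i(g_i-u_i)\le\sum_{i\in S}v_i$, the right side averages to at most
\[
\sum_{i\in S}\bigl[2t(g_i-1)+(2t-t^2)v_i\bigr]=\sum_{i\in S}\bigl[2tu_i-t^2v_i\bigr].
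\]
Finally, $g_iv_i-u_i=(1-g_i)(g_i-u_i)\ge0$, so $u_ig_i+t^2v_i\ge2t\sqrt{u_ig_iv_i}\ge2tu_i$.
\end{proof}

Part (ii) is proved in Appendix~\ref{app:tight}. Because $\Psi$ uses no data, a learner for rules becomes a learner for encoders with the same samples or statistical queries. On LIMIT, for example, the figures quoted above imply that BM25's output and the index already determine an encoder with recall about $0.84$. What remains is the cost of computing $\Psi$.

\section{Computational Barriers from the Index}\label{sec:comp}

Throughout this section we assume that subexponentially secure one-way functions exist, that $n$ is large, and that
\[
\log^C n\le k\le K\le 2^{(\log n)^{1/6}},
\]
with $C$ as in Fact~\ref{fact:sig}. We construct an index on which any given gold set is almost perfectly retrievable (Lemma~\ref{lem:realize}), but retrieving a new one requires forging a signature (Theorem~\ref{thm:main}).

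\subsection{Index construction}

The index sets aside $n^{o(1)}$ documents as \emph{guards} and \emph{tags}. A query vector that reaches the other documents must carry a \emph{ticket}, a signed list of short names for them. If the vector fails a local check, guards fill its top $K$. If it tries to pass the checks by blending many invalid tickets, tags fill its top $K$. An honest ticket activates only $o(k)$ tags.

\medskip\noindent\textbf{Notation.}
Set
\[
\ell=\lceil\log K\rceil,\qquad b=\ell^2,\qquad m=\lceil k(2\ell+3)/b\rceil=O(k/\ell),\qquad g=2b+4\ell+3 .
\]

\noindent\textbf{Tickets.}
Draw signature keys and a $2k$-wise independent function $\nu:[n]\to\{0,1\}^{2\ell+2}$. We call $\nu(i)$ the \emph{name} of document $i$. A \emph{ticket} is a string of $m$ blocks of $b$ bits, read as a list of $k$ names, then a signature, then padding. It is \emph{valid} if the signature verifies for the list.

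\medskip\noindent\textbf{Tags.}
A \emph{prefix} is a sequence of between $1$ and $m$ blocks. Draw a $2K$-wise independent function $H$ from prefixes to $\{0,1\}^g$. We take $\nu$ and $H$ to be truncations of random polynomials over fields of characteristic $2$, so both have circuits of size $K^{O(1)}$. A \emph{tag} is an element of $[m]\times\{0,1\}^g$. The tags of a prefix $(a_1,\dots,a_j)$ are the pairs $(j',H(a_1,\dots,a_{j'}))$ for $j'\le j$.

\medskip\noindent\textbf{The checking circuit.}
Consider the following circuit of fan-in two. For $j=1,\dots,m$ in turn, it reads block $j$ of a ticket and then computes the $g$ bits of the $j$th tag. Afterwards it computes an \emph{accept} wire, which says whether the ticket is valid. For each possible name $v$ it also computes a wire $\flag_v$, which says whether $v$ is on the list. Let $y_1,\dots,y_s$ be its inputs and gates in this order, padded with constant gates so that $s=2^h$. We have $s=K^{O(1)}$, so $h=O(\ell)$.

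Let $\FF$ be the field of size $2^e$ with $2h<2^e\le4h$. Put $L=2K2^b$, let $\lambda$ be the least integer with $\lambda\ge g$ and $2^\lambda>4sL(\lambda+1)^2$, and set
\[
D=\lambda|\FF|e,\qquad \delta=2^{-2D}.
\]
Thus $\lambda=O(\ell^2)$ and $D=O(\ell^3\log\ell)$.

\medskip\noindent\textbf{Variables and checks.}
We use three groups of Boolean variables. The first consists of the wires $y_1,\dots,y_s$. The \emph{circuit checks} state that each gate is computed correctly and that the accept wire is $1$.

The second group encodes every initial segment of the wires. Identify $[s]$ with $\{0,1\}^h\subset\FF^h$. Let $\Delta_j$ be the multilinear polynomial that equals $1$ at $j$ and $0$ elsewhere on $\{0,1\}^h$, and for $x\in\{0,1\}^t$ let $\phi_x=\sum_{j\le t}x_j\Delta_j$. For $0\le t\le s$ and $z\in\FF^h$ we have a variable $Y_t(z)\in\FF$, stored as $e$ bits, whose intended value is $\phi_{(y_1,\dots,y_t)}(z)$. The \emph{extension checks} are all instances of:
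\begin{enumerate}
\item[(E1)] $Y_0(z)=0$, and $Y_t(z)=Y_{t-1}(z)+y_t\Delta_t(z)$ for $t\ge1$;
\item[(E2)] $Y_t(j)=y_j$ for $j\le t$;
\item[(E3)] $\xi\mapsto Y_t(z+\xi v)$ is a polynomial of degree at most $h$ on $\FF$, for $z,v\in\FF^h$.
\end{enumerate}

The third group selects among documents that share a name. Take a prime $p$ with $k\lceil\log n\rceil<p\le2k\lceil\log n\rceil$, and a \emph{selector} variable $u_c$ for each $c\in\FF_p^2$. Let $B_i\subset\FF_p^2$ be the graph of the polynomial whose coefficients are the binary digits of $i-1$. Two such graphs share fewer than $\lceil\log n\rceil$ points, so no $B_i$ is covered by $k$ others. Note that $p+1\le2^D$.

There are $V=2^{O(\ell\log\ell)}$ variables and $2^{O(\ell\log\ell)}$ checks, and each check reads at most $D$ variables.

\medskip\noindent\textbf{Document embeddings.}
Each document is assigned a function $f\in\mathcal F_D$ and embedded as $\widehat f$.
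\begin{itemize}
\item \emph{Guards.} Each of the following functions is assigned to $K$ documents: the zero function; $-f$, for each conjunction $f$; and the indicator that a check fails, for each check.
\item \emph{Tags.} Each tag $(j,\tau)$ has one document. Its function is the indicator that the $g$ wires of the $j$th tag spell $\tau$.
\item \emph{Ordinary documents.} Every other document $i$ is assigned
\[
f_i=\delta^2-\delta\pi_i,\qquad \pi_i=(1-\flag_{\nu(i)})+\sum_{c\in B_i}(1-u_c).
\]
\end{itemize}
The guards and tags occupy a uniformly random cyclic interval of $[n]$, the \emph{reserved interval}. There are at most $(2V+1)^D=2^{O(\ell^5)}$ conjunctions. Hence both the dimension $d$ and the length of the reserved interval are $2^{O(\ell^5)}=n^{o(1)}$. By \eqref{eq:fourier} the index lies in the unit ball. It can be built in time $\mathrm{poly}(n)$ without the signing key.

\subsection{Geometric realizability}

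Given a set $G$ of at most $k$ documents, let $G^\circ$ consist of its first $k-m$ ordinary members, or all of them if there are fewer. List their names, fill the list to length $k$ with the all-zero name, and sign it. Let $\omega$ give the wires and the variables $Y_t(z)$ their intended values on this ticket, and let it set $u_c=1$ exactly for $c\in\bigcup_{i\in G^\circ}B_i$. Define
\[
\Phi(G)=\chi(\omega)\in\{-1,1\}^d .
\]
With the signing key built in, $\Phi$ is a circuit of size $2^{O(\ell^5)}$.

\begin{lemma}\label{lem:realize}
The vector $\Phi(G)$ separates, with margin $\delta^2/\sqrt d$, the set consisting of $G^\circ$ and $m$ tags. In particular, $G^\circ\subseteq\Top_k(\Phi(G))$.
\end{lemma}
\begin{proof}
By \eqref{eq:fourier}, a document with function $f$ scores $f(\omega)$. All checks pass, so guards score at most $0$. The $m$ tags of the ticket score $1$, and other tags score $0$. If $i\in G^\circ$, then $\pi_i(\omega)=0$ and $i$ scores $\delta^2$. For any other ordinary $i$, some $c\in B_i$ has $u_c=0$, so $i$ scores at most $\delta^2-\delta<0$.
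\end{proof}

\subsection{Hardness of learning}

Our main result says that $\Phi$ cannot be imitated on a new gold set.

\begin{theorem}\label{thm:main}
Given only $n,k,K$, one can sample in time $\mathrm{poly}(n)$ an index $\X$ in the unit ball of $\R^d$ and a circuit $\Phi$ with the following properties. Here $d$, the size of $\Phi$, and the inverse margin $1/\gamma$ are all $2^{O(\log^5K)}=n^{o(1)}$.
\begin{enumerate}
\item[(a)] For every $k$-set $G$, with probability $1-n^{-1+o(1)}$, the vector $\Phi(G)$ separates with margin $\gamma$ a set of $k$ documents that contains a $1-O(1/\log K)$ fraction of $G$.
\item[(b)] Let $G,G_1,\dots,G_N$ be any $k$-sets, where $N\le\mathrm{poly}(n)$. Let $\mathcal A$ be any efficient circuit with nonzero output, which may depend on all of these sets. With probability $1-n^{-1+o(1)}$, the vector $w=\mathcal A(\X,\Phi(G_1),\dots,\Phi(G_N))$ satisfies
\[
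|\Top_K(w)\cap G|\ \le\ \max_{j\le N}|G_j\cap G|+\log^2n .
\]
\end{enumerate}
\end{theorem}

To express this in terms of learning, draw independent queries $q,q_1,\dots,q_N$ from a task and define the \emph{memorization baseline}
\[
\mem_N=\E\,\max_{j\le N}\rec(G(q_j),G(q)).
\]

\begin{corollary}\label{cor:every}
For every task with gold sets of size $k$, the encoder $E^*=\Phi\circ G$ has expected recall $1-o(1)$ on $\X$. Consider any efficient learner trained on $N\le\mathrm{poly}(n)$ samples $(q_j,G(q_j),E^*(q_j))$. Its encoder has expected recall at most $\mem_N+o(1)$ at cutoff $K$, even if it receives $G(q)$ together with $q$.
\end{corollary}
\begin{proof}
The queries are independent of $(\X,\Phi)$. Condition on them, and build them and their gold sets into $\mathcal A$. Apply Theorem~\ref{thm:main} to the worst such choice for each $n$, and use $\log^2n/k\le1/\log n$.
\end{proof}

The bound is tight, since an encoder that receives $G(q)$ attains $\mem_N-o(1)$ by reusing the best training vector. The hardness is also entirely due to the index. If document $i$ is instead embedded as the indicator vector of $B_i$, then the indicator of $\bigcup_{i\in G}B_i$ retrieves any $k$-set $G$ exactly.

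Some loss of capacity is unavoidable in Corollary~\ref{cor:every}, because linear programming finds a separating vector for a known gold set whenever one exists. We can make the capacity perfect if the query reveals slightly less than its whole gold set.

\begin{corollary}\label{cor:perfect}
Assume also that learning with errors (LWE) is hard with a polynomial modulus. There is a random task on the index $\X$ such that:
\begin{enumerate}
\item[(i)] a one-hidden-layer ReLU network of polynomial size is a query encoder with perfect recall;
\item[(ii)] each query names $k-m$ of its gold documents, so keyword matching has recall $1-O(1/\log K)$;
\item[(iii)] every efficient learner, even one that sees the network's outputs on its training queries, produces an encoder with expected recall $O(1/\log K)$ at cutoff $K$.
\end{enumerate}
Without LWE, the same holds with a polynomial-size circuit in (i).
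\end{corollary}

The proof is in Appendix~\ref{app:perfect}. By Theorem~\ref{thm:floor}, an unbounded learner reaches recall $1-o(1)$ on this task with no data at all. Appendix~\ref{app:unit} extends Theorem~\ref{thm:main} to unit vectors, and hence to cosine similarity and Euclidean distance.

Theorem~\ref{thm:main} rests on the following lemma.

\begin{lemma}\label{lem:barrier}
Fix the reserved interval. Let $G,G_1,\dots,G_N$ be sets of at most $k$ documents, where all members of $G$ are ordinary. Then the inequality in Theorem~\ref{thm:main}(b) holds with probability $1-n^{-\omega(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The reserved interval meets $G$ with probability at most $k\,n^{o(1)}/n=n^{-1+o(1)}$. When it does not, $|G^\circ|=k-m$. Then (a) follows from Lemma~\ref{lem:realize} and (b) from Lemma~\ref{lem:barrier}.
\end{proof}

We prove Lemma~\ref{lem:barrier} in three steps. First, $K$ tags are consistent with only $O(K)$ prefixes, so a search for a ticket with those tags is short. Second, a pseudo-distribution that nearly passes all checks forces a short search to succeed. Third, any vector that retrieves an ordinary document yields such a pseudo-distribution. Together, these steps let us read a signature off the retrieved list.

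Call $H$ \emph{good} if, for every set $T$ of at most $K$ tags, fewer than $2K$ prefixes have all their tags in $T$.

\begin{lemma}\label{lem:tags}
$H$ is good with probability at least $1-2^{-K}$.
\end{lemma}
\begin{proof}
If $H$ is not good, it takes at most $K$ values on some set of exactly $2K$ prefixes that is closed under taking nonempty initial segments. List such a set with parents before children. Each element is described by its parent, which is empty or an earlier element, and by its last block. So there are at most $(2K2^b)^{2K}$ such sets. By $2K$-wise independence, $H$ takes at most $K$ values on a fixed one with probability at most $2^{gK}(K/2^g)^{2K}$. The product of these bounds is $(4K^42^{2b-g})^K\le2^{-K}$.
\end{proof}

Let $\mathcal C$ be a set of constraints on $y_1,\dots,y_s$, each reading between $1$ and $\lambda$ wires. Call $x\in\{0,1\}^t$ \emph{alive} if it satisfies every constraint of $\mathcal C$ that reads only wires among $y_1,\dots,y_t$.

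\begin{lemma}\label{lem:search}
Suppose that at most $L$ strings of each length are alive. Suppose also that, under some pseudo-distribution, each constraint of $\mathcal C$ and each extension check fails with probability at most $2^{-\lambda}$. Then some string of length $s$ is alive.
\end{lemma}

A pseudo-distribution assigns no probability to a long string $x$. As a substitute, we use the probability that $Y_t$ agrees with $\phi_x$ at $\lambda$ random points. This weight passes from a string to its two extensions with only a small \emph{additive} loss, so errors do not compound along the circuit. The full proof is in Appendix~\ref{app:search}.

\begin{lemma}\label{lem:extract}
Let $H$ be good and $w\ne0$. Let $J$ be a nonempty set of ordinary documents, and let $T$ be a set of at most $K$ tags. Suppose that every guard and every tag outside $T$ scores at most $\theta=\min_{i\in J}\langle w,x_i\rangle$. Then, given $J$, $T$, $\nu$ and the checking circuit, one can find in time $\mathrm{poly}(n)$ a valid ticket that lists $\nu(i)$ for all $i\in J$.
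\end{lemma}
\begin{proof}
The zero guard gives $\theta\ge0$. Define a linear functional on $\mathcal F_D$ by
\[
\Lambda(f)=\langle w,\widehat f\,\rangle+2^D\theta\,\E f,
\]
where $\E f$ is the mean of $f$ over $\{0,1\}^V$. If $f$ is a conjunction, the guard $-f$ gives $\langle w,\widehat f\,\rangle\ge-\theta$, while $\E f\ge2^{-D}$. So $\Lambda$ is nonnegative on conjunctions. Put $Z=\Lambda(1)\ge0$.

For $i\in J$ we have $\E f_i\ge-\delta(p+1)/2\ge-2^{-D-1}$. Therefore
\[
\delta^2Z-\delta\Lambda(\pi_i)=\Lambda(f_i)\ge\theta-\theta/2=\theta/2 .
\]
Since $\pi_i$ is a sum of conjunctions, $\Lambda(\pi_i)\ge0$, and we obtain
\begin{equation}\label{eq:small}
\theta\le2\delta^2Z,\qquad \Lambda(\pi_i)\le\delta Z .
\end{equation}
If $Z=0$, then $\theta=0$ and $\Lambda$ vanishes on all conjunctions, which forces $w=0$. Hence $Z>0$, and $\Lambda/Z$ is a pseudo-distribution.

Let $\mathcal C$ consist of the circuit checks, the constraint ``the $j$th tag is not $\tau$'' for each $(j,\tau)\notin T$, and the constraint $\flag_{\nu(i)}=1$ for each $i\in J$. Each reads at most $g\le\lambda$ wires. By \eqref{eq:small}, each flag constraint fails with probability at most $\delta$. The failure indicator of any other constraint, or of an extension check, is the function of a document that scores at most $\theta$. So its probability is at most
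\[
(1+2^D)\theta/Z\le2(1+2^D)\delta^2\le\delta\le2^{-\lambda}.
\]

An alive string is determined by the ticket bits it contains. If it contains $j$ complete tags, then its first $j$ blocks have all their tags in $T$, and it contains at most $b$ further ticket bits. Since $H$ is good, at most $2K2^b=L$ strings of each length are alive. By Lemma~\ref{lem:search}, some string of length $s$ is alive. It is an accepting run of the checking circuit with all the required flags set. Initial segments of alive strings are alive, so we find it by listing the alive strings in order of length. This takes time $\mathrm{poly}(s,L,|\mathcal C|)\le\mathrm{poly}(n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Let $J=\Top_K(w)\cap G$, and let $T$ be the set of tags in $\Top_K(w)$. If $J$ is empty, the inequality holds. Otherwise some copy of each guard lies outside $\Top_K(w)$, so $w,J,T$ satisfy the score condition of Lemma~\ref{lem:extract}.

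Consider the following forger. Given a verification key, it draws $\nu$ and $H$ and builds $\X$. It requests signatures on the $N$ lists used by $\Phi(G_1),\dots,\Phi(G_N)$, and computes these vectors. It then runs $\mathcal A$ and the search of Lemma~\ref{lem:extract}, giving up if more than $L$ strings of some length are alive. This forger is efficient. By Fact~\ref{fact:sig} and Lemma~\ref{lem:tags}, with probability $1-n^{-\omega(1)}$ either $J$ is empty or the search returns one of the $N$ signed lists. In the latter case there is a $j$ such that
\[
\nu(J)\subseteq\nu(G_j)\cup\{0\}.
\]

It remains to count accidental coincidences of names. Fix any $j$ and condition on the names of $G_j$. By $2k$-wise independence, the documents of $G\setminus G_j$ receive names in $\nu(G_j)\cup\{0\}$ independently, each with probability at most $(k+1)/(4k^2)\le1/(2k)$. At least $t$ of them do so with probability at most $\binom kt(2k)^{-t}\le2^{-t}$. Take $t=\lceil\log^2n\rceil$ and a union bound over $j$. With probability $1-n^{-\omega(1)}$ there are fewer than $\log^2 n$ coincidences for every $j$, and then $|J|\le\max_j|G_j\cap G|+\log^2n$.
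\end{proof}

\section{Conclusion}
High geometric capacity and a good retrieval rule together determine a good query encoder, and we have found the exact worst-case recall that they guarantee. They do not make that encoder efficiently computable. For any task with gold sets in our size range, there is an index of nearly perfect capacity on which an efficient learner can only reuse what it has seen, even when it distills from a nearly perfect encoder. Encoding is thus a source of hardness separate from both geometry and relevance. Appendix~\ref{app:limits} discusses the scope of this conclusion.

\appendix

\section{Limitations}\label{app:limits}
\noindent\textbf{The index.}
The locked index is designed adversarially, and its guarantees are asymptotic. We do not claim that trained document encoders produce anything like it. Its dimension and inverse margin are quasi-polynomial in $K$, and we do not know whether both can be made polynomial.

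\medskip\noindent\textbf{The size of the gold sets.}
We need $k\ge\log^Cn$. Some growth is necessary, since for constant $k$ one can test every $k$-set for separability in polynomial time. In particular LIMIT, where $k=2$, motivates our question but is not explained by our lower bound.

\section{Omitted Proofs}

\subsection{Tightness of the statistical bound}\label{app:tight}
\begin{proof}[Proof of Theorem~\ref{thm:floor}(ii)]
Choose $k$ so that $rk$ and $ck$ are integers, and put $a=(r+c-1)k\ge1$. Take disjoint sets of documents $A,O,W$ with $|A|=ck$, $|O|=(1-c)k$ and $|W|\ge\max(k,k/\varepsilon)$. Embed $A\cup W$ as the standard basis vectors $e_j$ of $\R^{A\cup W}$, and embed $O$ at the origin. Let $\eta=1/(2a+2)$. For each point $z$ that is either the origin or the centroid of $a+1$ members of $A$, add $k$ further documents at each of the points $z\pm\eta e_j$.

For any $w\ne0$ and any such $z$, some $k$ of the added documents score strictly more than $\langle w,z\rangle$. Hence $\Top_k(w)$ contains no member of $O$. It also contains at most $a$ members of $A$, because the lowest of any $a+1$ scores is at most the score of their centroid.

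Independently for each query, let $G(q)=O\cup A_q\cup W_q$. Here $A_q\subseteq A$ and $W_q\subseteq W$ are uniform subsets of sizes $a$ and $(1-r)k$. The constant rule $A\cup O$ has recall $r$. The indicator vector of $A_q\cup W_q$ gives those $ck$ documents score $1$, and gives all others at most $a/(a+1)+\eta<1$. So $\cgeom\ge c$.

On a query that the learner has not seen, the encoder's output is independent of the gold set. Its expected overlap with the gold set is thus at most $a\cdot a/(ck)+k\cdot k/|W|$. Divide by $k$, and add $N2^{-P}$ for the queries that were seen.
\end{proof}

\subsection{Short searches succeed}\label{app:search}
\begin{proof}[Proof of Lemma~\ref{lem:search}]
Write $\zeta=2^{-\lambda}$ and $\beta=(\lambda+1)^2\zeta$. Let $U=(z_1,\dots,z_\lambda)$ be a tuple of independent uniform points of $\FF^h$. For $x\in\{0,1\}^t$, let $A(x,U)$ be the event that $Y_t(z_i)=\phi_x(z_i)$ for all $i$. Define the weight
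\[
\mu(x)=\E_U\,\pPr[A(x,U)].
\]

\emph{Step 1: agreement at random points gives agreement at any fixed point.} We claim that for all $x\in\{0,1\}^t$ and $z\in\FF^h$,
\begin{equation}\label{eq:correct}
\E_U\,\pPr\bigl[A(x,U)\text{ and }Y_t(z)\ne\phi_x(z)\bigr]\le(\lambda+1)\zeta .
\end{equation}
Generate $U$ as $z_i=z+\xi_iv_i$, with $v_i\in\FF^h$ and $\xi_i\in\FF\setminus\{0\}$ independent and uniform. Fix the $v_i$. The values of $Y_t$ on the $\lambda$ lines $z+\FF v_i$ involve at most $\lambda|\FF|e=D$ Boolean variables. They therefore have a joint distribution, which does not depend on the $\xi_i$. With probability at least $1-\lambda\zeta$, check (E3) holds on all these lines. If it does and $Y_t(z)\ne\phi_x(z)$, then $Y_t$ and $\phi_x$ restrict to distinct polynomials of degree at most $h$ on each line. They agree at $\xi_i$ with probability at most $h/(|\FF|-1)\le1/2$, independently for each $i$. So $A(x,U)$ then holds with probability at most $\zeta$ over the $\xi_i$. This proves \eqref{eq:correct}.

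\emph{Step 2: weight passes to extensions.} Let $x\in\{0,1\}^t$ with $t<s$, and let $U'$ be an independent copy of $U$. Consider the joint distribution of $y_{t+1}$, of $Y_t$ on $U$ and $U'$, and of $Y_{t+1}$ on $U'$. It involves at most $3\lambda e+1\le D$ variables. If $Y_t=\phi_x$ on $U'$ and (E1) holds for $Y_{t+1}$ on $U'$, then $A(x0,U')$ or $A(x1,U')$ holds. Hence
\[
\pPr[A(x,U)]\le\pPr[A(x0,U')]+\pPr[A(x1,U')]+\lambda\zeta+\sum_{z\in U'}\pPr\bigl[A(x,U)\text{ and }Y_t(z)\ne\phi_x(z)\bigr].
\]
Averaging over $U$ and $U'$ and applying \eqref{eq:correct} gives
\begin{equation}\label{eq:flow}
\mu(x0)+\mu(x1)\ge\mu(x)-\lambda(\lambda+2)\zeta\ge\mu(x)-\beta .
\end{equation}

\emph{Step 3: strings that are not alive have little weight.} Suppose that $x\in\{0,1\}^t$ violates a constraint of $\mathcal C$ that reads the wires in $I\subseteq[t]$. Consider the joint distribution of these wires and of $Y_t$ on $I$ and $U$, which involves at most $3\lambda e\le D$ variables. In every outcome, either the constraint fails or $y_j\ne x_j$ for some $j\in I$. In the second case, either (E2) fails at $j$ or $Y_t(j)\ne x_j=\phi_x(j)$. Intersecting with $A(x,U)$ and applying \eqref{eq:correct} gives
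\begin{equation}\label{eq:dead}
\mu(x)\le\zeta+\lambda\zeta+\lambda(\lambda+1)\zeta=\beta .
\end{equation}

\emph{Step 4: summing.} Let $W_t$ be the total weight of the alive strings of length $t$. The empty string is alive, so (E1) gives $W_0\ge1-\lambda\zeta\ge1-\beta$. There are at most $L$ alive strings of length $t$, and they have at most $2L$ extensions. By \eqref{eq:flow} and \eqref{eq:dead}, $W_{t+1}\ge W_t-3L\beta$. Thus $W_s\ge1-4sL\beta$, which is positive by the choice of $\lambda$.
\end{proof}

\subsection{Perfect capacity with a shallow encoder}\label{app:perfect}
We use LWE \citep{regev} in the following form. There are a modulus $M=\mathrm{poly}(n)$ and an efficiently samplable noise distribution on the integers in $(-M/8,M/8)$ with this property. For a uniform secret $\sigma\in\mathbb Z_M^n$, no efficient circuit distinguishes polynomially many pairs $(a,\langle a,\sigma\rangle+\text{noise})$, with $a\in\mathbb Z_M^n$ uniform, from uniform pairs with advantage better than $n^{-\omega(1)}$. A bit is encrypted by adding $\lfloor M/2\rfloor$ times the bit to the second entry of a fresh pair.

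\begin{proof}[Proof of Corollary~\ref{cor:perfect}]
Draw $\X$, $\Phi$ and $\sigma$, and condition on the reserved interval. To generate a query, draw a uniform set $S$ of $k-m$ ordinary documents. The query consists of the indicator vector of $S$ and encryptions, written in binary, of the $d$ signs of $\Phi(S)$. Its gold set is $\Top_k(\Phi(S))$, which by Lemma~\ref{lem:realize} consists of $S$ and $m$ tags. This gives (ii).

For (i), the sign encrypted in a pair $(a,a')$ is determined by the integer $a'-\langle a,\sigma\rangle$, computed without reduction modulo $M$. This integer is a linear function of the bits of the query, and it lies in an interval of length $O(nM^2)$. Any function on the integers of that interval has a piecewise linear interpolation by $O(nM^2)$ ReLUs. Using one such interpolation per coordinate gives a one-hidden-layer network that outputs $\Phi(S)$ exactly.

For (iii), replace all ciphertexts in the training and test queries by uniform pairs. The rest of the experiment, including the computation of recall, is efficient given the signing key and does not use $\sigma$. So by LWE the expected recall changes by $n^{-\omega(1)}$. After the replacement, all inputs of the learner and the encoder can be generated from $\X$, the test set $S$, the training sets $S_j$, and the vectors $\Phi(S_j)$. Condition on these sets and apply Lemma~\ref{lem:barrier}. With probability $1-n^{-\omega(1)}$, the encoder retrieves at most $\max_j|S_j\cap S|+\log^2n$ members of $S$. There are at least $n/2$ ordinary documents, so
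\[
\Pr\bigl[|S_j\cap S|\ge t\bigr]\le(2k^2/n)^t\le2^{-t}.
\]
Taking $t=\lceil\log^2n\rceil$, the expected recall is at most $(m+2\log^2n)/k+n^{-\omega(1)}=O(1/\log K)$.

Without LWE, omit the ciphertexts and use $\Phi$ itself as the encoder.
\end{proof}

\subsection{Unit vectors}\label{app:unit}
\begin{lemma}
Theorem~\ref{thm:main} holds for an index of unit vectors, with $O(1/\sqrt{\log K})$ in place of $O(1/\log K)$ in (a), and with an additional term $O(k/\sqrt{\log K})$ on the right side of (b).
\end{lemma}
\begin{proof}
Let $M=\lceil\sqrt\ell\,\rceil\ge3$, and let $v_1,\dots,v_M$ be the vertices of a regular polygon on the unit circle. Give each ordinary document an independent uniform color in $[M]$. Enlarge the reserved interval so that each guard or tag document is replaced by $M$ documents, one of each color. A document with old embedding $x$ and color $c$ receives the unit vector
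\[
\Bigl(x/M,\ \sqrt{1-\|x\|^2/M^2}\;v_c\Bigr)\in\R^{d+2}.
\]
Its last two coordinates are within $1/M^2$ of $v_c$. We use only the weaker bound $2/M^2$, so these coordinates may be rounded.

Let $G^\circ$ now keep $k-Mm$ documents, and append two zeros to $\Phi(G)$. The proof of Lemma~\ref{lem:realize} gives (a), with $Mm=O(k/\sqrt\ell)$ tag documents and a margin that is smaller by a factor $M$.

For (b), let the learner output $(w,z)$ with $z\in\R^2$, and let $T$ be the set of tags with at least one retrieved copy. If $z=0$, the earlier proof applies. Otherwise rescale so that $\|z\|=1$. Some vertex $v_{c^*}$ is within angle $\pi/M$ of $z$. Call a color \emph{exceptional} if its vertex is at an angle less than $2\pi/M$ from $z$. At most two colors are exceptional. We have
\[
\cos\frac\pi M-\cos\frac{2\pi}M=2\sin\frac{3\pi}{2M}\,\sin\frac\pi{2M}\ge\frac6{M^2}.
\]
So the last two coordinates add strictly more to the score of a document of color $c^*$ than to that of a document of non-exceptional color.

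Let $J$ consist of the retrieved ordinary members of $G$ whose color is not exceptional, and suppose that $J$ is nonempty. Every guard, and every tag outside $T$, has an unretrieved copy of color $c^*$. Its old embedding $x$ therefore satisfies $\langle w,x\rangle<\langle w,x_i\rangle$ for all $i\in J$. In particular $w\ne0$, and Lemma~\ref{lem:extract} applies. The proof of Lemma~\ref{lem:barrier} now bounds $|J|$ as before. Finally, by a Chernoff bound, every color occurs at most $2k/M$ times in $G$, except with probability $M\exp(-k/(3M))=n^{-\omega(1)}$. The exceptional colors thus contribute at most $4k/M$ further documents.
\end{proof}

\end{document}
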